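\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathbb{G}}
\allowdisplaybreaks

\begin{document}

\title{\bf Nonparametric tests for transition probabilities in nonhomogeneous Markov processes with many states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many states a nonhomogeneous Markov process can have before the two-sample comparison of a transition probability breaks down. Bakoyannis (2019) justified a linear test, an $L^2$-norm-based test and a Kolmogorov--Smirnov-type test for a fixed number $q$ of states. We show that the underlying limit theorems, including the multiplier calibration, hold uniformly when $q=o(\sqrt n)$, where $n$ is the sample size. This threshold is exact, and above it the type I error can tend to one. We then construct bias-corrected tests that have the same Gaussian limit when $q=o(\sqrt n\log n)$, and prove that no procedure has this property over a wider range. The corrected estimator also attains the minimax separation rate of the testing problem, which is shown to be $n^{-1/2}+q/(n\log n)$. The results allow left truncation, state-dependent censoring, cycles, initially empty states and countably infinite state spaces. No smoothness of the transition intensities is required.
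\end{abstract}

\section{Introduction}

In a multi-state analysis the Markov assumption is often made more credible by recording more information in the state. A model that tracks ten binary comorbidities already has over a thousand states, and most of them hold very few patients at any given time. The scientific question usually remains simple, for example whether two treatments give the same probability of being alive and in relapse. It is therefore important to know whether such a comparison can be trusted when the state space is large relative to the sample.

Transition probabilities are usually estimated by the method of \citet{AJ78}. Multiplier resampling was developed for competing risks by \citet{Lin97} and for general Markov models by \citet{Bl18}. \citet{Ba19} proposed linear, $L^2$-norm-based and Kolmogorov--Smirnov-type tests for a particular transition. Theorems 1 and 2 of that paper give the null limits and the validity of the multiplier approximation. They assume a fixed finite state space, a bounded number of transitions, and at-risk probabilities bounded away from zero. Later work treats clustered observations \citep{Ba21}, left-truncated non-Markov processes \citep{Ni23}, and unbounded numbers of transitions \citep{BF23}. \citet{Mao26} obtains asymptotic linearity at a fixed time under random censoring, with no lower bound on the occupation probabilities. In all of these results the state space is fixed. To our knowledge, no corresponding theory is available when it grows with the sample size.

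This paper gives such a theory, with exact thresholds. Let $q$ be the number of states and $n$ the sample size. Under bounded exit intensities and an overlap condition, we prove the following.
\begin{enumerate}
\item The conclusions of Theorems 1 and 2 of \citet{Ba19} hold uniformly, for the same statistics and the same multiplier process, if and only if $q=o(\sqrt n)$.
\item After a bias correction they hold, with the same limit, if $q=o(\sqrt n\log n)$. No estimator attains this limit over a wider range.
\item The smallest uniformly detectable difference between the two curves has order $n^{-1/2}+q/(n\log n)$. In particular, differences of every fixed size can be detected uniformly if and only if $q=o(n\log n)$.
\end{enumerate}
The upper bounds depend only on an effective number of states, so they also cover infinite state spaces.

The closest results concern the average treatment effect with a discrete confounder having $q$ levels. There, \citet{Ze24} found that the plug-in estimator has worst-case bias of order $q/n$, and proved a minimax lower bound of order $n^{-1/2}+q/(n\log n)$. A matching estimator is reported by \citet{TS26}. Related work on policy evaluation includes \citet{YW20} and \citet{Ma21}. The idea of gaining a logarithm by polynomial approximation, and of proving optimality by moment matching, is taken from \citet{Ji15} and \citet{WY16,WY19}. Our counterexamples adapt the bias calculation and the lower bound strategy of \citet{Ze24}.

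The treatment effect problem has one stage and a scalar target. Here the target is a curve in continuous time, a path may visit arbitrarily many sparse states, and the same subjects form the successive risk sets. The variance inflation caused by a polynomial correction would then compound along the path. We control it by correcting each factor of the Peano series separately, with degrees that decrease as one moves backwards from the last transition. Using fresh data in each backward step is familiar from fitted value iteration \citep{MS08}, and recovering the full-sample variance by rotating the subsamples is the idea behind cross-fitting \citep{Ch18}.

Section 2 introduces the estimators and the tests, states their properties, and shows that the thresholds are sharp. Section 3 discusses the scope of the results. Complete proofs are in the Appendix.

\section{Two-sample nonparametric tests}

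\subsection{Nonparametric estimation of transition probabilities}

Let $\{X(t):t\in[0,\tau]\}$ be a Markov process on a finite or countable set $\mathcal I$ with $q\le\infty$ elements, and let $\T$ be the set of absorbing states. Write $A=(A_{lm})$ for the cumulative transition intensities and $P(s,t)$ for the transition matrix. The diagonal of every intensity matrix, true or estimated, is chosen so that the rows sum to zero. Fix a starting state $h$ and a target set $J\subset\mathcal I$. With $e_l$ denoting the $l$th unit row vector and $\one_J$ the indicator column vector of $J$, put
\[
p(t)=e_hP(0,t),\qquad P_{lJ}(s,t)=e_lP(s,t)\one_J,\qquad p_J(t)=P_{hJ}(0,t).
\]
The choice $J=\{j\}$ gives the transition $h\to j$.

For subject $i=1,\ldots,n$, let $N_{ilm}(t)$ count the observed transitions $l\to m$ up to time $t$. Let $Y_{il}(t)$ indicate that the subject is under observation and in state $l$ just before $t$. Define
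\[
M_{ilm}(t)=N_{ilm}(t)-\int_0^tY_{il}\,dA_{lm},\qquad y_l(t)=EY_{1l}(t).
\]
Dropping the index $i$ means summing over subjects, and a ratio with zero denominator is set to zero. The Nelson--Aalen and Aalen--Johansen estimators are
\[
\hat A_{lm}(t)=\int_0^t\frac{dN_{lm}}{Y_l},\qquad
\hat P(s,t)=\prod_{s<u\le t}\{I+d\hat A(u)\},\qquad \hat p(t)=e_hP^{\wedge}(t),
\]
where $P^{\wedge}(t)=\hat P(0,t)$. We write $\hat p_J=\hat p\one_J$.

The Nelson--Aalen estimator records no movement out of a state whose risk set is empty. With many states, the resulting biases add up. To offset them we reweight the transitions out of small nonempty risk sets. For integers $L\ge2$ and $y\ge0$, let
\begin{equation}\label{cL}
c_L(y)=(-1)^y\binom{L}{y+2}\Big/\binom L2,\qquad \psi_L(y)=\frac{1-c_L(y)}{y}.
\end{equation}
Then $c_L(0)=1$, and $\psi_L(y)$ is the usual weight $1/y$ when $y\ge L-1$.

Let $R$ be the least integer with $R!\ge n$. For $d=1,\ldots,R$, set
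\[
n_{[d]}=\left\lfloor\frac{n}{2d^2}\right\rfloor,\qquad
L_d=2+\left\lfloor\frac{\log n}{10d^2}\right\rfloor.
\]
Form disjoint folds of consecutive subjects, of sizes $n_{[1]},\ldots,n_{[R]}$. Using the superscript $[d]$ for sums over fold $d$, define
\[
\check A_{d,lm}(t)=\int_0^t\psi_{L_d}\{Y_l^{[d]}(u)\}\,dN^{[d]}_{lm}(u),\qquad l\ne m,
\]
and compute
\begin{equation}\label{peano}
e_h\bigg\{I+\sum_{d=1}^R\ \int_{0<u_d<\cdots<u_1\le t}
d\check A_d(u_d)\cdots d\check A_1(u_1)\bigg\}\one_J.
\end{equation}
The \emph{corrected estimator} $\check p_J(t)$ is the average of \eqref{peano} over the $n$ cyclic relabellings of the subjects. All integrals are finite sums over observed transitions. The construction depends neither on $q$ nor on the constants in the conditions below.

\subsection{Linear nonparametric tests}

Consider two independent samples of sizes $n_1$ and $n_2$, distinguished by a superscript $(g)$, $g=1,2$. In two-sample statements, $n=n_1+n_2$ and $\bar n=n_1n_2/n$. The null hypothesis is
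\[
H_0:\Delta\equiv0,\qquad\text{where }\Delta=p_J^{(1)}-p_J^{(2)}.
\]
It allows the intensities and the observation schemes to differ between the groups. For a weight function $\hat W$, let
\[
\hat D=\hat W(\hat p_J^{(1)}-\hat p_J^{(2)}),\qquad
\check D=\hat W(\check p_J^{(1)}-\check p_J^{(2)}).
\]
The statistic of \citet{Ba19} is $\hat Z=\int_0^\tau\hat D(t)\,dt$, and its corrected version is $\check Z=\int_0^\tau\check D(t)\,dt$.

Fix $K\ge1$ and a continuous, strictly increasing function $\Gamma$ from $[0,\tau]$ onto $[0,1]$. The state spaces, the intensities, the initial laws, the observation schemes, $h$ and $J$ may all vary with $n$, subject to the following conditions.
\begin{itemize}
\item[\textbf{E1.}] Within each sample the subjects are i.i.d. In a filtration for subject $i$, the indicators $Y_{il}$ are predictable, $\sum_lY_{il}\le1$, and $(N_{ilm})_{l\ne m}$ is a multivariate counting process with compensators $\int Y_{il}\,dA_{lm}$.
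\item[\textbf{E2.}] $n_1/n\to\lambda\in(0,1)$.
\item[\textbf{E3.}] In each group, $\sum_{m\ne l}dA_{lm}\le K\,d\Gamma$ for every state $l$.
\item[\textbf{E4.}] In each group, $p_l(t)\le Ky_l(t)$ for $l\notin\T$ and $0<t\le\tau$.
\item[\textbf{E5.}] $\|\hat W-W\|_\infty\to0$ in probability, for a fixed bounded Borel function $W\ge0$.
\end{itemize}
Here $\|\cdot\|_\infty$ is the supremum norm. The positive results below hold along every sequence of models satisfying these conditions, and hence uniformly over such models.

\begin{remark}\label{contain}
Condition E1 is the usual form of independent censoring and truncation \citep[Chapter III]{ABGK}. Every model covered by Theorems 1 and 2 of \citet{Ba19} satisfies E1--E5. To see this, take $\Gamma(t)$ proportional to $t+\sum_{l\ne m}A_{lm}(t)$ and take $K$ large. Condition E4 is weaker than the assumption $\inf_ty_l(t)>0$ made there. It holds, however rare the states are, if a subject is observed at each time $t$ with probability $o(t)$, independently of $X$, and $o(t)\Pr\{X(0)=h\}\ge1/K$. This includes the illness-death model in which everybody starts healthy.
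\end{remark}

The size of the state space enters through the function
\[
r(x)=\sum_{l\in\mathcal I}\min\{p_l(\tau),1/x\}\le q/x.
\]
The quantity $nr(n)$ is an effective number of states. Up to a constant factor, it is the expected number of distinct states occupied at time $\tau$ by $n$ paths started at $h$.

With $v_l=p_l/y_l$, the influence function of the Aalen--Johansen estimator is
\[
\gamma_i(t)=\sum_{l\notin\T}\sum_{m\ne l}\int_0^t
v_l(u)\{P_{mJ}(u,t)-P_{lJ}(u,t)\}\,dM_{ilm}(u).
\]
Theorem \ref{t1} shows that both estimators have this linear term, and that they differ in the size of the remainder.

\begin{thm}\label{t1}
Suppose that a sample of size $n$ satisfies E1, E3 and E4.
\begin{itemize}
\item[(a)] For a constant $C$ depending only on $K$,
\[
E\Big\|\hat p_J-p_J-\frac1n\sum_{i=1}^n\gamma_i\Big\|_\infty\le Cr(n)\le\frac{Cq}{n}.
\]
\item[(b)] The corrected estimator satisfies
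\[
\Big\|\check p_J-p_J-\frac1n\sum_{i=1}^n\gamma_i\Big\|_\infty
=O_p\{r(n\log n)+n^{-3/4}\}.
\]
\end{itemize}
\end{thm}

Let $\hat\gamma_i$ be the plug-in version of $\gamma_i$. It uses $\hat P$ for $P$, $\hat A$ for $A$, and $\hat v_l(u)=n\hat p_l(u-)/Y_l(u)$ for $v_l(u)$. Let $\check\gamma_i$ be the same expression with $\hat v_l$ replaced by $\check v_l=\min(\hat v_l,\log n)$. Both are computed separately in each sample. Define
\[
\sigma_n(s,t)=W(s)W(t)\big[(1-\lambda)E\{\gamma_1^{(1)}(s)\gamma_1^{(1)}(t)\}
+\lambda E\{\gamma_1^{(2)}(s)\gamma_1^{(2)}(t)\}\big]
\]
and
\[
\omega_n^2=\int_0^\tau\!\!\int_0^\tau\sigma_n(s,t)\,ds\,dt,\qquad
\hat\omega^2=\bar n\sum_{g=1}^2\frac1{n_g^2}\sum_{i=1}^{n_g}
\Big(\int_0^\tau\hat W\hat\gamma_i^{(g)}\,dt\Big)^2.
\]
Define $\check\omega^2$ in the same way from $\check\gamma_i^{(g)}$. We use one of two growth conditions.
\begin{itemize}
\item[\textbf{G1.}] $\sqrt n\,r^{(g)}(n)\to0$ for $g=1,2$. This holds if $q=o(\sqrt n)$.
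\item[\textbf{G2.}] $\sqrt n\,r^{(g)}(n\log n)\to0$ for $g=1,2$. This holds if $q=o(\sqrt n\log n)$.
\end{itemize}

\begin{corollary}\label{c1}
Assume E1--E5, $H_0$ and $\liminf\omega_n>0$. Under G1, $\sqrt{\bar n}\,\hat Z/\hat\omega$ converges in distribution to $N(0,1)$. Under G2, the same is true of $\sqrt{\bar n}\,\check Z/\check\omega$.
\end{corollary}

\subsection{$L^2$-norm-based and Kolmogorov--Smirnov-type tests}

To detect crossing curves, one takes the $L^2[0,\tau]$ norm or the supremum norm of $\sqrt{\bar n}\,\hat D$. The $p$-value is the conditional probability, given the data, that the same norm of
\[
\hat B(t)=\sqrt{\bar n}\,\hat W(t)\Big\{\frac1{n_1}\sum_{i=1}^{n_1}\xi_i^{(1)}\hat\gamma_i^{(1)}(t)
-\frac1{n_2}\sum_{i=1}^{n_2}\xi_i^{(2)}\hat\gamma_i^{(2)}(t)\Big\}
\]
is at least as large as the observed value. Here the $\xi_i^{(g)}$ are independent standard normal multipliers. The corrected tests use $\check D$, together with the process $\check B$ formed from $\check\gamma_i^{(g)}$.

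Let $\G_n$ be the tight centred Gaussian process with covariance $\sigma_n$. Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\ell^\infty[0,\tau]$, with outer expectations where needed. The following is the main result.

\begin{thm}\label{t2}
Assume E1--E5.
\begin{itemize}
\item[(a)] Under G1,
\[
d_{BL}\big\{\sqrt{\bar n}(\hat D-\hat W\Delta),\G_n\big\}\to0,\qquad
d_{BL}\big(\hat B\mid\mathrm{data},\ \G_n\big)\overset p\to0.
\]
\item[(b)] Under G2,
\[
d_{BL}\big\{\sqrt{\bar n}(\check D-\hat W\Delta),\G_n\big\}\to0,\qquad
d_{BL}\big(\check B\mid\mathrm{data},\ \G_n\big)\overset p\to0.
\]
\end{itemize}
\end{thm}

\begin{corollary}\label{c2}
Assume E1--E5 and $\liminf\int_0^\tau\sigma_n(t,t)\,dt>0$, and fix $\alpha\in(0,1)$. The $L^2$-norm-based and Kolmogorov--Smirnov-type tests have type I error tending to $\alpha$ under G1, and their corrected versions do so under G2. In both cases the power tends to one if the corresponding norm of $\sqrt n\,\hat W\Delta$ tends to infinity in probability.
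\end{corollary}

\begin{remark}
For a fixed finite model, G1 is automatic and $\G_n$ does not depend on $n$. By Remark \ref{contain}, Corollary \ref{c1} and Theorem \ref{t2}(a) therefore contain Theorems 1 and 2 of \citet{Ba19}. For a fixed infinite model, G1 follows by dominated convergence if $\sum_lp_l(\tau)^{1/2}<\infty$ in both groups.
\end{remark}

\subsection{Sharpness of the growth conditions}

Fix $K\ge4$ and take $\hat W=W=1$. Let $\mathcal M_q$ be the class of pairs of models that have at most $q$ states and satisfy E1, E3 and E4. Assume E2 and $q_n\ge4$. The first result shows that the uncorrected tests fail once $q$ has order $\sqrt n$.

\begin{thm}\label{t3}
Suppose that $q_n/\sqrt n\to\kappa\in(0,\infty]$. There is a sequence in $\mathcal M_{q_n}$ satisfying $H_0$, with a fixed covariance $\sigma_n$ and $\omega_n>0$, for which the following hold.
\begin{itemize}
\item[(a)] If $\kappa<\infty$, then $\sqrt{\bar n}\,\hat D$ has a Gaussian limit with nonzero mean, and the type I error of the two-sided linear test has a limit greater than $\alpha$.
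\item[(b)] If $\kappa=\infty$, then the type I errors of all three uncorrected tests tend to one.
\end{itemize}
In these models everybody starts at $h$, there is no truncation, and censoring is independent of $X$ with the same law in both groups.
\end{thm}

The second result applies to arbitrary procedures. For a test $\varphi$ and a separation $\delta\in(0,1]$, define
\[
\mathcal R_n(\varphi,\delta)=\sup_{\mathcal M_{q_n}:\,\Delta\equiv0}E\varphi
+\sup_{\mathcal M_{q_n}:\,\|\Delta\|_\infty\ge\delta}E(1-\varphi),
\qquad
\delta_n^*=\min\Big\{1,\ \frac1{\sqrt n}+\frac{q_n}{n\log n}\Big\}.
\]

\begin{thm}\label{t4}
In this setting the following hold.
\begin{itemize}
\item[(a)] If $\delta_n/\delta_n^*\to\infty$, then $\mathcal R_n(\varphi_n,\delta_n)\to0$ for $\varphi_n=1\{\|\check D\|_\infty>\delta_n/2\}$.
\item[(b)] If $\delta_n/\delta_n^*\to0$, then $\liminf\mathcal R_n(\varphi_n,\delta_n)\ge1$ for every sequence of tests.
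\item[(c)] If $q_n/(\sqrt n\log n)\not\to0$, then there is no estimator $\tilde\Delta_n$ such that the bounded Lipschitz distance between $\sqrt{\bar n}\{\tilde\Delta_n-\Delta(\tau)\}$ and $\G_n(\tau)$ tends to zero uniformly over $\mathcal M_{q_n}$.
\end{itemize}
\end{thm}

\section{Concluding remarks}

The tests based on the Aalen--Johansen estimator remain valid with $o(\sqrt n)$ states, even if many risk sets are small or empty. Beyond that range, the bias from empty risk sets can dominate the sampling error. The corrected tests extend the range to $o(\sqrt n\log n)$ with no increase in asymptotic variance, and Theorem \ref{t4} shows that this is the widest possible range.

Three limitations should be noted. First, the proofs use the Markov intensity structure and keep $K$ fixed. Second, the lower bound uses delayed entry and a nondegenerate initial law, so it does not exclude better rates when more is known about the observation scheme. Third, the constants in the correction were chosen for the proof. The weights \eqref{cL} differ from the usual ones only when $n>e^{10}$, and $\check p_J$ need not lie in $[0,1]$. We report no simulations and make no claim about the performance of the correction in small samples.

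\appendix
\section{Proofs}

We work with one sample until stated otherwise. Constants $C$ depend only on $K$, and on $\lambda$ in two-sample arguments, and may change between occurrences. After the time change $t\mapsto\Gamma(t)$, we may assume that $\tau=1$ and $dA=a(t)\,dt$, with $a_l:=\sum_{m\ne l}a_{lm}\le K$. The generator is then bounded on row vectors in $\ell^1$ and on column vectors in $\ell^\infty$. Hence the Kolmogorov equations, the Peano series and the Duhamel identity
\[
\hat P(s,t)-P(s,t)=\int_s^t\hat P(s,u-)\,d(\hat A-A)(u)\,P(u,t)
\]
hold as they do for finite matrices \citep{GJ90}. Integrals from $s$ to $t$ are over $(s,t]$. Sums over transitions $l\ne m$ are restricted to $l\notin\T$.

Write $r=r(n)$ and $r_*=r(n\log n)$. Then $1/n\le r\le1$, and $r_*\le r\le r_*\log n$ for $n\ge3$. Put
\[
\rho_l(t)=1\{l\notin\T\}\big/\max\{1,ny_l(t)\}.
\]
Since $p_l(u)\le e^Kp_l(t)$ for $u\le t$, condition E4 and the Cauchy--Schwarz inequality give, at every time,
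\begin{equation}\label{basic}
\sum_l\min(p_l,1/n)\le Cr,\qquad p\rho=\sum_lp_l\rho_l\le Cr,\qquad
\sum_l\min\{p_l,(p_l/n)^{1/2}\}\le C\sqrt r.
\end{equation}
The forward equation bounds the total flow through a state:
\begin{equation}\label{flux}
\int_0^t\Big(\sum_{l:\,l\ne m}p_la_{lm}+p_ma_m\Big)du
=p_m(t)-p_m(0)+2\int_0^tp_ma_m\,du\le Cp_m(t).
\end{equation}
If $l\notin\T$ and $y_l(t)=0$, then $p_l(t)=0$. Such terms contribute nothing and are omitted.

Let $\nu_i=\sum_{l\ne m}N_{ilm}$. This counting process has intensity at most $K$, so $Ee^{\nu_i(1)}\le C$ and $E\{\nu_i(t)-\nu_i(s)\}^2\le C(t-s)$. Since $P_{lJ}(u,\cdot)$ is $K$-Lipschitz,
\begin{equation}\label{incr}
|\gamma_i(t)-\gamma_i(s)|\le K\{\nu_i(t)-\nu_i(s)\}+C(t-s)\{1+\nu_i(1)\},\qquad s\le t.
\end{equation}
We also use the Efron--Stein inequality \citep[Theorem 3.1]{BLM}. It states that, for a square-integrable function $F$ of independent variables, $\operatorname{var}F\le\sum_iE(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th variable.

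\begin{lemma}\label{max}
Let $\sigma$ be a stopping time of the sample filtration $(\mathcal F_t)$. Let $\eta_l$ be predictable, with $\sum_{l\notin\T}|\eta_l|Y_l$ bounded. Define
\[
U_\eta(t)=\sum_{l\ne m}\int_\sigma^t\eta_l(u)(e_m-e_l)P(u,t)\,dM_{lm}(u).
\]
Then
\[
E\Big[\sup_{t\ge\sigma}|U_\eta(t)\one_J|^2\Bigm|\mathcal F_\sigma\Big]
\le CE\Big[\int_\sigma^1\sum_{l\notin\T}\eta_l^2Y_l\,du\Bigm|\mathcal F_\sigma\Big].
\]
\end{lemma}

\begin{proof}
By the forward equation and Fubini's theorem,
\[
U_\eta(t)\one_J=\sum_{l\ne m}\int_\sigma^t\eta_l(e_m-e_l)\one_J\,dM_{lm}
+\int_\sigma^tU_\eta(s)a(s)\one_J\,ds.
\]
Apply Doob's inequality to the first term. For fixed $s$, the variable $U_\eta(s)a(s)\one_J$ is a martingale integral with integrands bounded by $2K|\eta_l|$. The Cauchy--Schwarz inequality and the martingale isometry therefore bound the second term.
\end{proof}

\subsection{Proof of Theorem \ref{t1}(a)}

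The estimator $\hat p$ moves the mass $\hat p_l/Y_l$ at each observed exit from $l$. We compare it with a process $\tilde p$ in which this mass is capped and the excess follows the true generator. Set $\tilde p(0)=e_h$ and
\begin{gather*}
d\tilde p=\sum_{l\ne m}w_l(e_m-e_l)\,dN_{lm}+xa\,dt,\\
w_l=\min\{\tilde p_l(t-)/Y_l,\ 2K/n\},\qquad
x_l=\tilde p_l(t-)-w_lY_l=\{\tilde p_l(t-)-2KY_l/n\}_+.
\end{gather*}
Between the finitely many observed transitions, the last expression for $x$ gives a Lipschitz differential equation in $\ell^1$. Both this equation and the jumps preserve nonnegativity and total mass. Thus $\tilde p$ is a well-defined adapted probability vector.

We have $d\tilde p=\tilde pa\,dt+\sum_{l\ne m}w_l(e_m-e_l)\,dM_{lm}$. Hence $\tilde p-p=U_w$ with $\sigma=0$, and $E\tilde p=p$. Since $w_l^2Y_l\le2K\tilde p_l(u-)/n$,
\[
\operatorname{var}\tilde p_k(t)\le\frac{2K}n\int_0^t\sum_{l\ne m}p_la_{lm}\{P_{mk}(u,t)-P_{lk}(u,t)\}^2du
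=\frac{2K}np_k(t)\{1-p_k(t)\}.
\]
The equality is the isometry for the martingale $u\mapsto P_{X(u)k}(u,t)$ of a fully observed path started at $h$.

Fix a time and a state $l\notin\T$. The variables
\[
Z_l=\tilde p_l-v_lY_l/n,\qquad Z_l'=\tilde p_l-2v_lY_l/n+p_l
\]
have mean zero. Their variances are at most $Cp_l/n$, because $Y_l$ is binomial and $v_l\le K$. When $p_l>0$, we have $x_l\le(Z_l'-p_l)_+\le(Z_l')^2/(4p_l)$ almost surely. Also $Ex_l\le p_l$. It follows that
\[
Ex_l\le C\min(p_l,1/n).
\]
Now $d\tilde p-\tilde p(t-)\,d\hat A=x\,d(A-\hat A)$, so that
\[
\tilde p(t)-\hat p(t)=\int_0^tx(u)\,d(A-\hat A)(u)\,\hat P(u,t).
\]
Stochastic matrices are contractions in $\ell^1$. Therefore
\begin{equation}\label{couple}
E\sup_t\|\tilde p(t)-\hat p(t)\|_1\le4K\int_0^1\sum_{l\notin\T}Ex_l\,dt\le Cr.
\end{equation}

Next, $\tilde p\one_J-p_J-n^{-1}\sum_i\gamma_i=U_{w-v/n}\one_J$. Because $v_l/n$ lies below the cap,
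\[
Y_l|w_l-v_l/n|\le|Z_l|,\qquad |w_l-v_l/n|\le2K/n.
\]
Since $E|Z_l|\le2p_l$, these give $E\{Y_l(w_l-v_l/n)^2\}\le Cp_l/n$. Splitting at $Y_l=ny_l/2$ and using Chebyshev's inequality also gives
\[
E\{Y_l(w_l-v_l/n)^2\}\le\frac{2EZ_l^2}{ny_l}
+\frac{ny_l}2\cdot\frac{4K^2}{n^2}\cdot\frac4{ny_l}\le\frac C{n^2}.
\]
By \eqref{basic} and Lemma \ref{max}, $E\|U_{w-v/n}\one_J\|_\infty\le C\sqrt{r/n}\le Cr$. Together with \eqref{couple}, this proves (a). \qed

\medskip
The bounds on $Z_l$ and $x_l$, combined with \eqref{basic} and \eqref{couple}, also show that at every time
\begin{equation}\label{weights}
\sum_{l\notin\T}E|\hat p_l-v_lY_l/n|\le C\sqrt r,\qquad
\sum_{l\notin\T}E(\hat p_l-2KY_l/n)_+\le Cr.
\end{equation}

\subsection{Proof of Theorem \ref{t1}(b)}

\begin{lemma}\label{poly}
Let $Y$ be binomial$(k,y)$ with mean $\mu=ky>0$, and let $2\le L\le k/8$. For an absolute constant $C$,
\begin{align}
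|Ec_L(Y)|&\le C\min\{1,(L\mu)^{-1}\},\label{p1}\\
E\{c_L(Y)^2+Y\psi_L(Y)^2\}&\le CL4^L\min(1,\mu^{-1}),\label{p2}\\
E\big[Y\{c_L(Y)-c_L(Y-1)\}^2+Y\{\psi_L(Y)-\mu^{-1}\}^2\big]
&\le CL^34^L\min(\mu^{-1},\mu^{-2}).\label{p3}
\end{align}
In \eqref{p3} the integrand is zero when $Y=0$.
\end{lemma}

\begin{proof}
Since $|c_L(Y)|\le L^Y$, we have $|Ec_L(Y)|\le e^{L\mu}$. This proves \eqref{p1} when $L\mu\le1$. In general, $\binom L2Ec_L(Y)$ is the constant coefficient of the Laurent polynomial
\[
z^2(1-y+yz)^k(1-1/z)^L.
\]
It is thus bounded by the maximum modulus of this function on any circle $|z|=\varrho$.

For $y\le1/2$, take $\varrho^2=L/\{ky(1-y)\}$. Applying $\log x\le x-1$ to both squared moduli gives
\[
k\log|1-y+yz|^2+L\log|1-1/z|^2\le-ky+\frac{Ly}{1-y}\le0,
\]
since the terms containing $\operatorname{Re}z$ cancel. Hence $|Ec_L(Y)|\le\varrho^2/\binom L2\le8/(L\mu)$. For $y>1/2$, the choice $\varrho=1/2$ gives the bound $(3/4)^k3^{k/8}\le C/k^2\le C/(L\mu)$. This proves \eqref{p1}.

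For the other bounds, note that $|c_L|$ and $|1-c_L|$ are at most $2^L$, that $c_L(Y)=0$ for $Y\ge L-1$, and that
\[
E\frac1{Y+1}\le\min(1,\mu^{-1}),\qquad E\frac1{(Y+1)(Y+2)}\le\mu^{-2}.
\]
These facts give \eqref{p2}, the bound on the first term of \eqref{p3}, and $Ec_L(Y)^2\le L^24^L\mu^{-2}$. The second term of \eqref{p3} is at most $2Y\psi_L(Y)^2+2Y/\mu^2$, which suffices when $\mu\le1$. It is also at most
\[
2c_L(Y)^2+\frac{4(Y-\mu)^2}{\mu^2(Y+1)}.
\]
This suffices when $\mu>1$, because $E\{(Y-\mu)^2/(Y+1)\}\le(\mu+1)^2/\mu-(\mu+1)\le2$.
\end{proof}

Take $n$ large enough that $L_d\le n_{[d]}/8$ for all $d\le R$. Write $x\preceq y$ if $x\le C^Ry$. By Stirling's formula, $C^R=n^{o(1)}$. Since $\log n\le R^2$, this notation absorbs fixed powers of $R$, $L_d$ and $\log n$. Put $\Pi_d=\prod_{k\le d}4^{L_k}$. As $(\pi^2/60)\log4<0.23$,
\begin{equation}\label{Pi}
\Pi_R\preceq n^{0.23}.
\end{equation}
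Steps 1--4 concern a single labelling of the subjects.

\medskip\noindent\emph{Step 1: an exact decomposition.}
Fix a Borel function $s:[0,1]\to[-1,1]$. Define column vectors by $f_0(u)=\check f_0(u)=s(u)\one_J$ and
\[
f_d(u)=\int_u^1dA(t)\,f_{d-1}(t),\qquad
\check f_d(u)=\int_u^1d\check A_d(t)\,\check f_{d-1}(t).
\]
The entries of $f_d$ are bounded by $(2K)^d/d!$. The function $\check f_d$ is pathwise bounded and depends only on folds $1,\ldots,d$. Let $\check\theta(s)=\sum_{d=1}^Re_h\check f_d(0)$. For $s=1_{[0,t]}$, the expression \eqref{peano} equals $e_h\one_J+\check\theta(s)$, and
\begin{equation}\label{sumf}
\sum_{d\ge0}f_d(u)=1\{u\le t\}P(u,t)\one_J.
\end{equation}

Put $\bar c_{d,l}(u)=Ec_{L_d}\{Y_l^{[d]}(u)\}$ and $\bar A_d=E\check A_d$. Then $d\bar A_{d,lm}=(1-\bar c_{d,l})a_{lm}\,du$. Define deterministic row vectors by
\[
\pi_R(t)=e_h,\qquad \pi_{d-1}(t)=e_h+\int_0^t\pi_d\,d\bar A_d,\quad d=R,\ldots,1.
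\]
Let $V_d=\int_0^1\pi_d\,d\check A_d\,\check f_{d-1}$. Then $V_R=e_h\check f_R(0)$. For $d\ge2$, Fubini's theorem gives $\int_0^1\pi_d\,d\bar A_d\,\check f_{d-1}=V_{d-1}-e_h\check f_{d-1}(0)$. Summing these relations yields
\begin{equation}\label{decomp}
\check\theta(s)=\int_0^1s\,d\pi_0\one_J+\sum_{d=1}^RT_d,\qquad
T_d=\int_0^1\pi_d\,d(\check A_d-\bar A_d)\,\check f_{d-1}.
\end{equation}

\medskip\noindent\emph{Step 2: the bias.}
By \eqref{p1}, $|1-\bar c_{d,l}|\le C$. Also $e_h\le e^Kp(t)$ entrywise. Backward induction using \eqref{flux} therefore gives
\begin{equation}\label{dom}
|\pi_{d,l}(t)|\le C^{R-d+1}p_l(t).
\end{equation}
Since $L_dn_{[d]}\ge n\log n/(40d^4)$, inequality \eqref{p1} and E4 give $\sum_{l\notin\T}p_l|\bar c_{d,l}|\le Cd^4r_*$. Subtracting $p(t)=e_h+\int_0^tp\,dA$ from the recursion for $\pi_{d-1}$, we obtain
\[
\|\pi_{d-1}(t)-p(t)\|_1\le C\int_0^t\|\pi_d(u)-p(u)\|_1\,du+Cd^4r_*.
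\]
Iterating from $\|\pi_R-p\|_1\le2$ gives
\begin{equation}\label{bias}
\sup_t\|\pi_d(t)-p(t)\|_1\le C(d+1)^4r_*+\frac{2C^{R-d}}{(R-d)!},\qquad0\le d\le R.
\end{equation}
In particular, $\|\pi_0\one_J-p_J\|_\infty\le Cr_*+n^{-1+o(1)}$.

\medskip\noindent\emph{Step 3: the backward iterates.}
Write $\nabla_{lm}f$ for the $m$th entry of $f$ minus the $l$th. In this step and the next, $Y_l$ and $M_{lm}$ refer to fold $d$, and $c=c_{L_d}$, $\psi=\psi_{L_d}$, $\mu_l=n_{[d]}y_l$. Given the earlier folds, $\check f_{d-1}$ is deterministic, so the martingale isometry applies in
\[
\check f_{d,l}(u)=\int_u^1\{1-c(Y_l)\}(a\check f_{d-1})_l\,dt
+\sum_{m:\,m\ne l}\int_u^1\psi(Y_l)\nabla_{lm}\check f_{d-1}\,dM_{lm}.
\]
Both $\{1-c(Y_l)\}^2$ and $Y_l\psi(Y_l)^2$ are at most $4^{L_d}$. By induction,
\begin{equation}\label{fmom}
\sup_{l,u}E\check f_{d,l}(u)^2\le C^d\Pi_d.
\end{equation}
Let $\phi_{d,l}(u)=E\{\check f_{d,l}(u)-f_{d,l}(u)\}^2$. The same representation, with \eqref{p2} and \eqref{fmom}, gives
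\[
\phi_{d,l}(u)\le\int_u^1\Big\{C^R\Pi_d\rho_l
+C\sum_{m:\,m\ne l}a_{lm}(\phi_{d-1,l}+\phi_{d-1,m})\Big\}dt.
\]
Define $\Phi_d=\int_0^1\sum_{l\ne m}p_la_{lm}(\phi_{d,l}+\phi_{d,m})\,du$. Insert the last bound, exchange the two time integrals, and apply \eqref{flux} and \eqref{basic}. The result is $\Phi_d\le C^R\Pi_dr+C\Phi_{d-1}$. As $\Phi_0=0$,
\begin{equation}\label{Phi}
\Phi_d\preceq\Pi_dr.
\end{equation}

\medskip\noindent\emph{Step 4: linearization.}
Let
\[
\Lambda_d=\frac1{n_{[d]}}\sum_{l\ne m}\int_0^1v_l\nabla_{lm}f_{d-1}\,dM_{lm}.
\]
Then $T_d-\Lambda_d$ is the sum of the four terms
\begin{align*}
T_{d0}&=\int_0^1\sum_{l\notin\T}\pi_{d,l}\{\bar c_{d,l}-c(Y_l)\}(a\check f_{d-1})_l\,du,\\
T_{d1}&=\sum_{l\ne m}\int_0^1\pi_{d,l}\psi(Y_l)\nabla_{lm}(\check f_{d-1}-f_{d-1})\,dM_{lm},\\
T_{d2}&=\sum_{l\ne m}\int_0^1\pi_{d,l}\{\psi(Y_l)-\mu_l^{-1}\}\nabla_{lm}f_{d-1}\,dM_{lm},\\
T_{d3}&=\sum_{l\ne m}\int_0^1(\pi_{d,l}-p_l)\mu_l^{-1}\nabla_{lm}f_{d-1}\,dM_{lm}.
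\end{align*}
By \eqref{dom} and E4, $\pi_{d,l}^2/\mu_l\preceq p_l/n$ and $\pi_{d,l}^2/\mu_l^2\preceq n^{-2}$. Hence
\begin{equation}\label{rare}
\sum_{l\notin\T}\pi_{d,l}^2\min(\mu_l^{-1},\mu_l^{-2})\preceq r/n.
\end{equation}

At a fixed time, deleting a subject lowers at most one $Y_l$, and lowers it by one. For a summable sequence $(b_l)$, the Efron--Stein inequality therefore gives
\[
\operatorname{var}\sum_lb_lc(Y_l)\le\sum_lb_l^2E\big[Y_l\{c(Y_l)-c(Y_l-1)\}^2\big].
\]
Apply this given the earlier folds, with $b_l=\pi_{d,l}(a\check f_{d-1})_l$. Then \eqref{p3}, \eqref{fmom} and \eqref{rare} give $ET_{d0}^2\preceq\Pi_dr/n$.

The other three terms are bounded by the isometry. From \eqref{p2} and \eqref{Phi},
\[
ET_{d1}^2\preceq4^{L_d}\Phi_{d-1}/n\preceq\Pi_dr/n.
\]
From \eqref{p3} and \eqref{rare}, $ET_{d2}^2\preceq\Pi_dr/n$. Finally, \eqref{dom}, \eqref{bias} and the factorial bound on $f_{d-1}$ give
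\[
ET_{d3}^2\preceq\frac{\sup_t\|\pi_d(t)-p(t)\|_1}{n(d-1)!}
\preceq\frac1n\Big\{r_*+\frac1{(R-d)!(d-1)!}\Big\}\preceq\frac rn.
\]
The last step uses $1/\{(R-d)!(d-1)!\}\le R2^R/R!\preceq1/n\le r$. Thus
\begin{equation}\label{lin}
E(T_d-\Lambda_d)^2\preceq\Pi_Rr/n.
\end{equation}

\medskip\noindent\emph{Step 5: averaging and uniformity in time.}
Each subject belongs to fold $d$ in exactly $n_{[d]}$ of the $n$ relabellings. The average of $\Lambda_d$ is therefore
\[
\frac1n\sum_{i=1}^n\sum_{l\ne m}\int_0^1v_l\nabla_{lm}f_{d-1}\,dM_{ilm}.
\]
Let $\Lambda(s)$ be the sum of these expressions over all $d\ge1$. The terms with $d>R$ have total $L^2$ norm $\preceq1/n$. By \eqref{sumf}, $\Lambda(1_{[0,t]})=n^{-1}\sum_i\gamma_i(t)$.

Let $\Xi(s)$ be the average of $\check\theta(s)$ over the relabellings, minus $\int s\,d\pi_0\one_J+\Lambda(s)$. This is linear in $s$. By \eqref{Pi}, \eqref{decomp}, \eqref{lin} and Minkowski's inequality,
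\[
\sup_{|s|\le1}E\,\Xi(s)^2\preceq n^{0.23}r/n.
\]
We now use the Rademacher--Menshov argument. Giving independent random signs to the intervals $I$ of a partition shows that $\sum_IE\,\Xi(1_I)^2$ obeys the same bound. Choose $k$ with $n^3\le2^k<2n^3$. If $t$ is a multiple of $2^{-k}$, then $(0,t]$ is a disjoint union of dyadic intervals, with at most one from each of $k+1$ levels. Consequently, for large $n$,
\[
E\max_{t\in2^{-k}\mathbb Z\cap[0,1]}\Xi(1_{[0,t]})^2
\le(k+1)^2C^Rn^{0.23}r/n\le n^{-3/4}r_*\le(r_*+n^{-3/4})^2.
\]
Together with Step 2, this proves (b) on the grid.

The total counting process has intensity at most $nK$. The probability that some grid cell contains two observed transitions is thus at most $(nK)^22^{-k}\to0$. Outside this event, every $t$ is joined to an endpoint of its cell by an interval with no transition. Over that interval $\check p_J$ does not change. By \eqref{incr}, the function $p_J+n^{-1}\sum_i\gamma_i$ changes by at most $Cn^{-3}\{1+n^{-1}\sum_i\nu_i(1)\}=O_p(n^{-3})$. This proves (b). \qed

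\subsection{Proofs of Theorem \ref{t2} and the corollaries}

\begin{lemma}\label{mult}
Under E1, E3 and E4, jointly over the data and the multipliers,
\begin{align}
\Big\|n^{-1/2}\sum_i\xi_i(\check\gamma_i-\gamma_i)\Big\|_\infty&=O_p(r^{1/4}\log^{3/2}n),\label{m1}\\
\Big\|n^{-1/2}\sum_i\xi_i(\hat\gamma_i-\check\gamma_i)\Big\|_\infty&=O_p(\sqrt n\,r).\label{m2}
\end{align}
\end{lemma}

\begin{proof}
Assume $\log n\ge2K$. Index the observed transitions by $\iota$. In a sum over $\iota$, the symbols $u$, $l$ and $m$ denote the time, origin and destination of transition $\iota$. The number $N=\sum_i\nu_i(1)$ of transitions satisfies $EN^2\le Cn^2$.

\medskip\noindent\emph{Step 1: the estimated transition matrices.}
Let $\varepsilon_k(u)=\sup_{t\ge u}|\hat P_{kJ}(u,t)-P_{kJ}(u,t)|$, and let $\sigma$ be a stopping time. Duhamel's identity writes $\hat P_{kJ}(\sigma,t)-P_{kJ}(\sigma,t)$ as $U_\eta(t)\one_J$, with $\eta_l=\hat P_{kl}(\sigma,u-)/Y_l$, plus a drift. The drift is bounded by
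\[
K\int_\sigma^1\sum_{l\notin\T}\hat P_{kl}(\sigma,u)1\{Y_l(u)=0\}\,du\le K.
\]
Lemma \ref{max} therefore gives
\begin{equation}\label{eps}
E\{\varepsilon_k(\sigma)^2\mid\mathcal F_\sigma\}
\le CE\Big[\int_\sigma^1\sum_{l\notin\T}\frac{\hat P_{kl}(\sigma,t)}{\max\{Y_l(t),1\}}\,dt\Bigm|\mathcal F_\sigma\Big].
\end{equation}
Let $\beta(t)$ indicate that $Y_l(t)<ny_l(t)/2$ for some $l$ with $ny_l(t)\ge24\log n$. There are at most $n$ such states, so Chernoff's bound gives $E\beta(t)\le n^{-2}$. For $l\notin\T$,
\[
1/\max\{Y_l(t),1\}\le24\rho_l(t)\log n+\beta(t).
\]
For fixed $t$, the nonnegative process $u\mapsto e_k\hat P(\sigma,u)P(u,t)\rho(t)$ has drift
\[
-\sum_l\hat P_{kl}(\sigma,u)1\{Y_l(u)=0\}\,e_la(u)P(u,t)\rho(t),
\]
which is at most $K$ times its value. Multiplied by $e^{-Ku}$, it is thus a supermartingale on $[\sigma,t]$. So the right side of \eqref{eps} is at most
\[
C\log n\int_\sigma^1e_kP(\sigma,t)\rho(t)\,dt
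+CE\Big[\int_0^1\beta(t)\,dt\Bigm|\mathcal F_\sigma\Big].
\]
Apply this at the successive transition times and compensate the resulting sum. Since $E\{(N/n)\int\beta\,dt\}\le C/n$, we obtain
\begin{multline*}
E\frac1n\sum_\iota v_l(u)\{\varepsilon_l(u)^2+\varepsilon_m(u)^2\}\\
\le C\log n\int_0^1\!\!\int_0^t\sum_{l\ne m}p_l(u)a_{lm}(u)(e_l+e_m)P(u,t)\rho(t)\,du\,dt+\frac Cn.
\end{multline*}
Consider a fully observed path $X$ started at $h$, with $\nu(t)$ jumps by time $t$. By the Markov property, the inner integral is at most $E[\{K+\nu(t)\}\rho_{X(t)}(t)]$. By the Cauchy--Schwarz inequality and \eqref{basic}, this is at most $C\sqrt r$. Hence
\begin{equation}\label{epssum}
E\frac1n\sum_\iota v_l(u)\{\varepsilon_l(u)^2+\varepsilon_m(u)^2\}\le C\sqrt r\log n.
\end{equation}

\medskip\noindent\emph{Step 2: the estimated compensator.}
Let $\gamma_i^0$ be $\gamma_i$ with $dM_{ilm}$ replaced by $dN_{ilm}-Y_{il}\,d\hat A_{lm}$. Then
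\[
n^{-1/2}\sum_i\xi_i(\gamma_i^0-\gamma_i)=-U_\eta\one_J,\qquad
\eta_l=\frac{v_l\sum_i\xi_iY_{il}}{\sqrt n\,Y_l}.
\]
Moreover, $E(\eta_l^2Y_l)=n^{-1}v_l^2\Pr(Y_l>0)\le C\min(p_l,1/n)$. Lemma \ref{max}, applied given the multipliers, shows that this process is uniformly $O_p(\sqrt r)$.

\medskip\noindent\emph{Step 3: the estimated integrands.}
Define a matrix $Q$ and a vector $z(t)$ by
\begin{align*}
Q_{i\iota}&=1\{\text{subject $i$ makes transition }\iota\}-Y_{il}(u)/Y_l(u),\\
z_\iota(t)&=1\{u\le t\}\big[\check v_l(u)(\hat P_{mJ}-\hat P_{lJ})(u,t)-v_l(u)(P_{mJ}-P_{lJ})(u,t)\big].
\end{align*}
Then $\check\gamma_i-\gamma_i^0=(Qz)_i$, and
\[
\sup_tz_\iota(t)^2\le2|\hat v_l(u)-v_l(u)|\log n+4Kv_l(u)\{\varepsilon_l(u)^2+\varepsilon_m(u)^2\}.
\]
Compensation, \eqref{weights} and \eqref{epssum} give $En^{-1}\sum_\iota\sup_tz_\iota(t)^2\le C\sqrt r\log n$.

Every absolute column sum of $Q$ is at most 2. Its $i$th absolute row sum is the terminal value of an increasing jump process, with jumps at most 1 and compensator increments at most $2K\,dt$. The exponential of this row sum therefore has mean at most $e^{2K(e-1)}$, and the largest row sum is $O_p(\log n)$. By Schur's test, the squared operator norm of $Q$ is $O_p(\log n)$.

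Given the data, $n^{-1/2}\xi^\top Qz(t)$ is thus a centred Gaussian process whose largest variance is $O_p(\sqrt r\log^2n)$. Its maximum absolute value over the transition times and the multiples of $n^{-2}$ is $O_p(r^{1/4}\log^{3/2}n)$. Between consecutive such points each $z_\iota$ is $2K^2$-Lipschitz. There the process varies by at most $Cn^{-5/2}N\max_i|\xi_i|=O_p(1/n)$. With Step 2, this proves \eqref{m1}.

Finally, the left side of \eqref{m2} is at most $n^{-1/2}\sum_\iota\{\hat v_l(u)-2K\}_+|\sum_i\xi_iQ_{i\iota}|$. By compensation and \eqref{weights}, its expectation is at most $C\sqrt n\,r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{incr}, in each group
\begin{equation}\label{brack}
E\|\gamma_1\|_\infty^4\le C,\qquad
E\sup_{s,t\in I}|\gamma_1(s)-\gamma_1(t)|^2\le C|I|
\end{equation}
for every interval $I$. The same bounds hold for $\xi_1\gamma_1$. The covariance functions are therefore bounded and equicontinuous. It suffices to argue along subsequences on which they converge uniformly in both groups. By Kolmogorov's criterion, the associated Gaussian processes then converge weakly to continuous Gaussian processes $\G^{(1)}$ and $\G^{(2)}$.

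We use the following special case of the bracketing central limit theorem \citep[Theorem 2.11.9]{VW}: for a triangular array of row-wise i.i.d.\ centred processes on $[0,1]$ satisfying \eqref{brack}, the row sums divided by $\sqrt n$ are asymptotically tight. Indeed, the Lindeberg condition holds and the bracketing numbers at radius $\epsilon$ are $O(\epsilon^{-2})$. By Lyapunov's theorem, both $n_g^{-1/2}\sum_i\gamma_i^{(g)}$ and $n_g^{-1/2}\sum_i\xi_i^{(g)}\gamma_i^{(g)}$ therefore converge weakly to $\G^{(g)}$. In particular, both are asymptotically equicontinuous.

Given the data, the second process is Gaussian with the empirical covariance. This covariance converges pointwise in probability, by the fourth moment bound. Conditional convergence thus holds on every finite grid. Asymptotic equicontinuity and Markov's inequality extend it to conditional convergence in $d_{BL}$.

Under either G1 or G2, $r=o(n^{-1/2}\log n)$, so \eqref{m1} is $o_p(1)$. Under G1, so is \eqref{m2}. By Theorem \ref{t1}, the remainder of $\hat p_J$ is $o_p(n^{-1/2})$ under G1, and that of $\check p_J$ is $o_p(n^{-1/2})$ under G2. Independence of the samples, E2 and E5 now show that the processes in the theorem, and $\G_n$, all have the limit
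\[
\G=W\big(\sqrt{1-\lambda}\,\G^{(1)}-\sqrt\lambda\,\G^{(2)}\big)
\]
along the subsequence, where $\G^{(1)}$ and $\G^{(2)}$ are independent.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{c1} and \ref{c2}]
Return to the original time scale and use the same subsequences. Given the data, $\int_0^\tau\hat B\,dt$ is $N(0,\hat\omega^2)$. Theorem \ref{t2} therefore implies $\hat\omega^2-\omega_n^2\to0$ in probability, and likewise for $\check\omega^2$. Corollary \ref{c1} follows by continuous mapping.

A continuous seminorm of a tight centred Gaussian element has a continuous distribution function, unless it vanishes almost surely \citep[a consequence of][Theorem 11.1]{DLS}. The variance assumption excludes that case for both norms of $\G$. The $p$-values are hence asymptotically uniform under $H_0$. The critical values are $O_p(1)$ whether or not $H_0$ holds, so the claim about power follows from the triangle inequality.
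\end{proof}

\subsection{Proof of Theorem \ref{t3}}

This proof and the next use the following \emph{two-phase models}, described on the time scale $2\Gamma(t)\in[0,2]$. The states are $h,j,0,1,\ldots,k$, where $h$ and $j$ are distinct from the numbered states, and $J=\{j\}$.

A subject in $h$ moves to $l\in\{0,\ldots,k\}$ with probability $x_l$, where $\sum_lx_l=1/2$. The time of this move is uniform on $(0,1]$. A subject in $l$ at time 1 moves to $j$ with probability $\theta_l\le1/2$, at a time uniform on $(1,2]$. There are no other transitions. All exit intensities are at most 1 on this scale, so E3 holds, and
\begin{equation}\label{curve}
p_j(t)=(t-1)_+\sum_{l=0}^kx_l\theta_l.
\end{equation}

For Theorem \ref{t3}, start everybody at $h$ and take all $\theta_l=1/2$. Censor at time 1 or 2 with equal probabilities, independently of $X$. Then E4 holds. In group 1, take
\[
k=\min\{q_n-3,\lfloor\sqrt n\log n\rfloor\},\qquad x_1=\cdots=x_k=1/n_1,
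\]
so that $k/\sqrt n\to\kappa$. In group 2, use the three-state model with $x_0=1/2$. By \eqref{curve}, $H_0$ holds. In both groups, $v_h=1$ in the first phase and $v_l=2$ in the second. Hence $\gamma_1$ has the same law as in the three-state model. Thus $\sigma_n$ is fixed, and $\omega_n>0$ because the absorption time is nondegenerate.

In group 1, let $b_l$ be the number of subjects who reach $l$, and let $b_l'$ be the number of these who are observed in the second phase. Let $\hat F_l(t)$ be the proportion of the latter who are absorbed by time $t$, and put $F(t)=(t-1)_+/2$. Then
\[
\hat p_j(t)=\frac{b_0}{n_1}\hat F_0(t)+S(t),\qquad S(t)=\sum_{l=1}^k\frac{b_l}{n_1}\hat F_l(t).
\]
Since $\hat F_l=0$ when $b_l'=0$,
\[
ES(t)=\frac k{n_1}F(t)\Big\{1-\frac12\Big(1-\frac1{2n_1}\Big)^{n_1-1}\Big\}.
\]
Deleting a subject who reaches $l\ge1$ changes $S(t)$ by at most $b_l/n_1$. The Efron--Stein inequality gives $\operatorname{var}S(t)\le\sum_{l\ge1}Eb_l^3/n_1^2\le Ck/n^2$. As $S$ is nondecreasing, a grid of $\lceil\log^2n\rceil$ equal cells yields
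\[
\|S-ES\|_\infty=O_p\Big(\frac{\sqrt k\log n}n+\frac k{n\log^2n}\Big)=o_p(n^{-1/2}).
\]
Because $x_0\to1/2$, the central limit theorem and Donsker's theorem show that $\sqrt{n_1}(b_0\hat F_0/n_1-x_0F)$ has the same limit as in the three-state model. Consequently,
\begin{equation}\label{shift}
\sqrt{\bar n}\,\hat D+c_n\frac k{\sqrt n}F\leadsto\G,
\end{equation}
where $c_n$ converges to a positive constant.

At an observed exit from $h$, $\hat v_h=1$. At an observed exit from $l$, $\hat v_l=b_l/b_l'$. Now $b_0/b_0'\to2$ in probability, and
\[
\Pr\Big(\max_{l\ge1}b_l>\log n\Big)\le k/\lceil\log n\rceil!\to0.
\]
The same argument applies in group 2. Thus $\hat B=\check B$ with probability tending to one. Since $r\le Cn^{-1/2}\log n$, \eqref{m1} and the proof of Theorem \ref{t2} show that $\hat B$ converges conditionally to the centred process $\G$. In particular, $\hat\omega$ is consistent. Both assertions now follow from \eqref{shift}. \qed

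\subsection{Proof of Theorem \ref{t4}}

Lemma \ref{max} gives $E\|n^{-1}\sum_i\gamma_i\|_\infty^2\le C/n$. By Theorem \ref{t1}(b), it follows that $\|\check D-\Delta\|_\infty=O_p\{n^{-1/2}+q_n/(n\log n)\}$ uniformly over $\mathcal M_{q_n}$. This proves (a).

For (b) and (c), we construct two priors on $\mathcal M_{q_n}$. Under the first, $\Delta\equiv0$. Under the second, $\Delta(\tau)=-d_n$, where
\begin{equation}\label{dn}
d_n\ge c\min\{1,q_n/(n\log n)\}
\end{equation}
for a constant $c>0$. We then show that the two marginal laws of the data have total variation distance tending to zero.

\medskip\noindent\emph{Step 1: matching moments.}
Let $L=\lceil\log n\rceil$ and $\mathcal Z=\{1/4,1/2,3/4\}\cup\{1^2,\ldots,L^2\}$. The Lagrange coefficients
\[
\ell_z=\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{z'}{z'-z}
\]
satisfy $\sum_z\ell_zz^s=1\{s=0\}$ for $s=0,\ldots,L+2$. For the three nodes below 1, $|\ell_z|\le C$, because $\prod_{i\ge1}(1-z/i^2)>0$. For $z=i^2$, the factors from the other squares have absolute product $2(L!)^2/\{(L-i)!(L+i)!\}\le2$. The remaining three factors have absolute product at most $Ci^{-6}$. Hence $\sum_zz^2|\ell_z|\le C$.

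Put $b=\frac12\sum_zz|\ell_z|$, so that $1/8\le b\le C$. Since $\sum_zz\ell_z=0$, the masses $z\max(\pm\ell_z,0)/b$ define two probability laws $\nu_\pm$ on $\mathcal Z$. Their moments agree up to order $L+1$, their common mean is bounded, and
\[
\int z^{-1}\,d\nu_+-\int z^{-1}\,d\nu_-=1/b.
\]

\medskip\noindent\emph{Step 2: the priors.}
Let $\zeta=1/(100nL)$ and $k=\min\{q_n-3,\lfloor c_1/\zeta\rfloor\}$, where $c_1\le1/3$ is a small absolute constant. Draw $z_1,\ldots,z_k$ independently, from $\nu_+$ under the first prior and from $\nu_-$ under the second. Group 1 follows the two-phase model with
\[
x_l=\frac\zeta4,\quad\theta_l=\frac1{8z_l}\quad(1\le l\le k),\qquad
x_0=\frac12-\frac{k\zeta}4,\quad\theta_0=\frac14.
\]
Its initial law gives mass $1/S$ to $h$ and mass $\zeta(z_l-1/4)/S$ to $l\ge1$, where $S=1+\zeta\sum_{l\ge1}(z_l-1/4)$. In both groups, a subject is observed on $(0,1]$ or on $(1,2]$ with equal probabilities, independently of $X$.

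Condition E4 holds with $K=4$ whenever $S\le2$. For small $c_1$ we have $ES\le3/2$, and $\operatorname{var}S\le Ck\zeta^2L^2\to0$. Conditioning the priors on $S\le2$ thus changes them by $o(1)$ in total variation. We may therefore compute with the unconditioned priors.

Define
\[
T=\sum_{l=0}^kx_l\theta_l=\frac{x_0}4+\frac\zeta{32}\sum_{l=1}^k\frac1{z_l},\qquad
d_n=\frac{k\zeta}{32b}.
\]
Then \eqref{dn} holds. Group 2 follows the three-state model started at $h$, with $\theta_0=2T$ under the first prior and $\theta_0=2(T+d_n)$ under the second. These values lie in $[1/8,1/2]$. By \eqref{curve}, $\Delta\equiv0$ under the first prior, and $\Delta(t)=-(t-1)_+d_n$ under the second.

\medskip\noindent\emph{Step 3: the second sample is uninformative.}
The parameter $\theta_0$ of group 2 has the same mean $\theta^*$ under both priors, and its variance is at most $Ck\zeta^2\le C\zeta$. It enters the law of a subject's record only through one Bernoulli variable. By the Hellinger bound for product measures, the law of the second sample is within $C\sqrt n\,|\theta_0-\theta^*|$ in total variation of its law at $\theta^*$. The prior mean of this bound is $O(\sqrt{n\zeta})=o(1)$. We may thus replace the second sample by one whose law is fixed.

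\medskip\noindent\emph{Step 4: the first sample is uninformative.}
Given $z_1,\ldots,z_k$, replace the first sample by a Poisson number of independent records, with mean $2nS$. Since $S\ge1$, there are at least $n_1$ records with probability tending to one uniformly. Selecting $n_1$ of them at random recovers the original experiment. It therefore suffices to compare the Poisson experiments.

In the resulting Poisson process of records, the transitions from $l\ge1$ to $j$ have total intensity $n\zeta z_l\theta_l=n\zeta/8$, and their times are uniform. Only two kinds of record have an intensity that depends on $z_l$. These are the subjects who stay in $l$ throughout the first window, and those who stay in $l$ throughout the second. Their numbers are independent Poisson variables with means
\[
n\zeta(z_l-1/4)\qquad\text{and}\qquad n\zeta(z_l-1/4)+n\zeta/8.
\]
This pair can be generated, without knowledge of $z_l$, from one Poisson variable with mean $\mu=2n\zeta(z_l-1/4)\le L/50$. One splits that variable binomially and adds independent Poisson noise.

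Expand $e^{-\mu}\mu^i/i!$ in powers of $\mu$. The terms of degree at most $L+1$ have equal means under $\nu_+$ and $\nu_-$. The total variation distance between the two Poisson mixtures is therefore at most
\[
\sum_{s>L+1}\frac{(L/25)^s}{s!}\le\sum_{s>L+1}(e/25)^s\le9^{-L}.
\]
The pairs are independent over $l$ under either prior. The total distance is thus at most $k9^{-L}=O(n^{-1}\log n)$, which completes the construction.

\medskip\noindent\emph{Step 5: conclusion.}
Suppose that $\delta_n/\delta_n^*\to0$. Along indices with $q_n/(n\log n)\ge n^{-1/2}$, \eqref{dn} gives $\delta_n\le d_n$ eventually, and the two priors prove (b). Along the other indices, $\delta_n=o(n^{-1/2})$. There we use three-state models, with $\theta_0=1/4$ in group 1 and $\theta_0\in\{1/4,1/4+2\delta_n\}$ in group 2. By the bound in Step 3, the two data laws are within $C\sqrt n\,\delta_n\to0$ of each other. This proves (b).

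For (c), pass to a subsequence on which $\sqrt{\bar n}\,d_n$ is bounded away from zero, and suppose that such an estimator $\tilde\Delta_n$ exists. Consider the bounded statistic
\[
\tanh\{\sqrt{\bar n}(\tilde\Delta_n+d_n/2)\}.
\]
The variables $\G_n(\tau)$ are centred normal with uniformly bounded variances. Hence, for some $c'>0$, this statistic has expectation at least $c'+o(1)$ under the first prior and at most $-c'+o(1)$ under the second. This contradicts the convergence of the total variation distance to zero. \qed

\end{document}
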